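\documentclass[10pt]{amsart}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\HH}{\mathcal{H}_{\sigma}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\VV}{\mathcal{V}(n,d)}
\newcommand{\ia}{\mathfrak{a}}
\newcommand{\ib}{\mathfrak{b}}
\newcommand{\mm}{\mathfrak{m}}
\newcommand{\dbar}{\bar{\partial}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title[A finiteness principle for the Gaussian RKHS]{A finiteness principle for Gaussian Reproducing Kernel Hilbert Spaces on sets with empty interior}
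\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The description of the Gaussian RKHS in \cite{Minh2012} requires a set with an interior point. We describe the space on every semialgebraic set, of any dimension and with any singularities. Its squared norm is equivalent to a sum of quadratic forms given by kernel matrices of bounded size on the complex Zariski closure. The size and the constants depend only on the ambient dimension and the degree. In particular, the space contains the constants exactly when the Zariski closure is hypoelliptic. The main step is a finiteness principle of Whitney type for holomorphic extension from algebraic sets.
\end{abstract}

\maketitle

\section{Main Results}

\begin{notation}
For $z,w\in\C^n$ put $z\cdot w=\sum_j z_jw_j$ and $|z|^2=z\cdot\bar z$. Balls $B(c,r)$ are open balls in $\C^n$, and integrals are taken with respect to Lebesgue measure. We extend the Gaussian kernel to $\C^n$ by
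\[
K(z,w)=\exp\left(-\frac{(z-\bar w)\cdot(z-\bar w)}{\sigma^2}\right)
\]
and write $\HH(Y)$ for its complex RKHS on a set $Y\subset\C^n$. For $Y\subset\R^n$, the real-valued members form the usual real RKHS. If $Z$ is finite, with kernel matrix $K_Z$, and $f_Z$ is the vector of values of $f$ on $Z$, then
\[
\|f\|_{\HH(Z)}^2=f_Z^{*}K_Z^{-1}f_Z .
\]
Let $\VV$ be the class of non-empty subsets of $\C^n$ that are common zero sets of polynomials of degree at most $d$. A function $f$ on $V\in\VV$ is \emph{holomorphic} if it is locally the restriction of a holomorphic function of $n$ variables. For such $f$, and $c\in\C^n$, put
\[
M_kf(c)=\sup\left\{\|f\|_{\HH(Z)}:\ Z\subset V\cap B(c,\sigma),\ \#Z\le k\right\},
\]
the empty set contributing $0$. The \emph{Zariski closure} of $X\subset\R^n$ is the set of common zeros in $\C^n$ of the polynomials vanishing on $X$. A \emph{semialgebraic} set is a finite union of subsets of $\R^n$, each given by finitely many polynomial equations and inequalities.
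\end{notation}

\begin{theorem}\label{thm:main}
For all $n,d\in\N$ there are $k\in\N$ and $C,h>0$ with the following property. Let $X\subset\R^n$ be semialgebraic, with Zariski closure $V\in\VV$, and let $\sigma>0$.

\textup{(a)} A function on $X$ belongs to $\HH(X)$ if and only if it is the restriction of a holomorphic function $f$ on $V$ with $M_kf\in L^2(\C^n)$. This $f$ is unique, and
\begin{equation}\label{eq:main}
C^{-1}\|f\|^2_{\HH(X)}\le\frac{1}{\sigma^{2n}}\int_{\C^n}M_kf(c)^2\,dc\le C\|f\|^2_{\HH(X)} .
\end{equation}

\textup{(b)} There are sets $Z_a\subset V\cap B(a,\sigma)$, $a\in h\sigma(\Z+i\Z)^n$, of at most $k$ points each, such that for all $f\in\HH(X)$
\begin{equation}\label{eq:frame}
C^{-1}\|f\|^2_{\HH(X)}\le\sum_a f_{Z_a}^{*}K_{Z_a}^{-1}f_{Z_a}\le C\|f\|^2_{\HH(X)} .
\end{equation}

Both statements also hold with $X=V$, for every $V\in\VV$.
\end{theorem}

\begin{remark}
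If $X$ has an interior point, then $V=\C^n$. This is the case treated in \cite{SHS,Minh2010,Minh2012}, where weighted monomials are shown to form orthonormal bases. When $V\ne\C^n$ these monomials are linearly dependent on $X$. Part (b) supplies a substitute. If the functions $K(\cdot,z)$, $z\in Z_a$, are orthonormalized separately for each $a$, then their union is a frame of $\HH(X)$ with bounds depending only on $n$ and $d$.

Among sets with empty interior, the sphere can be handled by spherical harmonics \cite{Minh2010}. For general varieties, Altschuler and Parrilo \cite{AP} bound the rank needed to approximate the kernel.
\end{remark}

We give two applications, corresponding to the two in \cite{Minh2012}. For $c\in\R^n$ let $\phi_{0,c}(x)=\exp(-|x-c|^2/\sigma^2)$. By \cite[Corollary 1]{Minh2012}, this function has norm $1$ on every set with an interior point, however far $c$ is from the set. In general its norm is governed by the distance from $c$ to the \emph{complex} points of $V$.

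\begin{corollary}\label{cor:norm}
In the setting of Theorem \ref{thm:main}, let $\varrho=\dist(c,V)/\sigma$. Then
\[
e^{-\varrho^2}\le\|\phi_{0,c}\|_{\HH(X)}\le C(n,d)\,(1+\varrho)^{k+n}e^{-\varrho^2}.
\]
\end{corollary}

For instance, if $X$ is an arc of the unit circle and $|c|>2$, then $\dist(c,V)^2=|c|^2/2-1$. This is smaller than the squared distance $(|c|-1)^2$ to the real circle.

\begin{theorem}\label{thm:exp}
Let $X\subset\R^n$ be a non-empty semialgebraic set with Zariski closure $V$, and let $p$ be a polynomial. Then $e^{p}\in\HH(X)$ if and only if
\begin{equation}\label{eq:proper}
\frac{2|\Im z|^2}{\sigma^2}-\Re p(z)\to+\infty\qquad\text{as }|z|\to\infty,\ z\in V .
\end{equation}
In that case $qe^p\in\HH(X)$ for every polynomial $q$. In particular, for $\mu\in\R$ and $c\in\R^n$, the function $\exp(-\mu|x-c|^2/\sigma^2)$ lies in $\HH(X)$ if and only if
\begin{equation}\label{eq:mu}
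\mu|\Re z-c|^2+(2-\mu)|\Im z|^2\to+\infty\qquad\text{as }|z|\to\infty,\ z\in V .
\end{equation}
\end{theorem}

For finite $V$ these conditions are vacuous. For $V=\C^n$, condition (\ref{eq:mu}) gives the range $0<\mu<2$ of \cite[Theorem 2]{Minh2012}. The case $p=0$ reads as follows.

\begin{corollary}\label{cor:const}
The following are equivalent.
\begin{enumerate}
\item[(i)] $\HH(X)$ contains the constant $1$ for some $\sigma>0$.
\item[(ii)] $\HH(X)$ contains all polynomials for all $\sigma>0$.
\item[(iii)] $|\Im z|\to\infty$ as $|z|\to\infty$ in $V$.
\end{enumerate}
\end{corollary}

When $V=\{P=0\}$, (iii) is H\"ormander's criterion \cite{Hor55} for the operator $P(-i\partial)$ to be hypoelliptic. On sets with an interior point the space contains no non-zero polynomial \cite{Minh2010}. The extensions of that fact to other kernels on bounded sets \cite{DZ,Karvonen} keep the assumption of an interior point.

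\begin{example}
(1) On the complexified unit sphere, $|\Im z|^2=|\Re z|^2-1$. Hence (\ref{eq:mu}) holds for every real $\mu$.

(2) Let $X$ be an arc of the ellipse $x_1^2/a^2+x_2^2/b^2=1$, $a>b>0$. Parametrize $V$ by $2z=(a(\zeta+\zeta^{-1}),-ib(\zeta-\zeta^{-1}))$. As $\zeta\to\infty$, four times the expression in (\ref{eq:mu}) equals
\[
(a^2+b^2)|\zeta|^2+(\mu-1)(a^2-b^2)\Re\zeta^2+(\text{a real-linear form in }\zeta)+O(1).
\]
The other end of $V$ is the complex conjugate of this one. The exact range is therefore $|\mu-1|<(a^2+b^2)/(a^2-b^2)$.

(3) On the oval $x_1^4+x_2^4=1$ the space contains all polynomials, since the defining polynomial is elliptic. On the oval $(1+x_1^2)(1+x_2^2)=2$ it does not contain $1$. Indeed, the latter curve is irreducible and has points with $z_1\to+\infty$ real and $z_2\to i$.
\end{example}

Theorem \ref{thm:main} rests on the following local statement, which involves no kernel.

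\begin{theorem}[Finiteness principle]\label{thm:local}
For all $n,d\in\N$ there are $k$ and $C$ with the following property. Let $V\in\VV$, and let $f$ be holomorphic on $V\cap B(0,1)$. Suppose that on each subset with at most $k$ points, $f$ agrees with some holomorphic function on $B(0,1)$ bounded by $1$. Then on $V\cap B(0,\frac12)$, $f$ agrees with a holomorphic function on $B(0,\frac12)$ bounded by $C$.
\end{theorem}

\begin{remark}
For one fixed $V$, the open mapping theorem gives Theorem \ref{thm:local} with $k=1$. The content of the theorem is its uniformity in $V$. Theorem \ref{thm:main} needs this uniformity even for a single $X$, because the translates $V-c$ can degenerate as $c\to\infty$: sheets may merge, and embedded points may appear in the limit.

The number $k$ must grow with $d$. Take $n=1$, $d\ge2$ and $V=\{\epsilon,2\epsilon,\dots,d\epsilon\}$, and let $f$ equal $\epsilon^{d-2}$ at $\epsilon$ and $0$ elsewhere. Its Lagrange polynomials on $d-1$ points stay bounded as $\epsilon\to0$, but its divided difference of order $d-1$ does not. Thus $k\ge d$. Our proof uses compactness and gives no numerical upper bound for $k$ or $C$.
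\end{remark}

Finiteness principles for smooth extension go back to Brudnyi and Shvartsman \cite{BS} and Fefferman \cite{Fefferman}. In the holomorphic setting, the theorems of Ehrenpreis and Palamodov \cite{Ehrenpreis,Palamodov} apply to all algebraic sets. They lose a power of $|z|$, so they do not identify the restriction of a Hilbert space. Ortega-Cerd\`a, Schuster and Varolin \cite{OSV} and Pingali and Varolin \cite{PV1} extend square integrable functions without loss from uniformly flat hypersurfaces. Such extension fails already for the smooth curve $z_1^2z_2^2=1$ \cite{PV2}. Closest in spirit to Theorem \ref{thm:local} is the work of Alexandre and Mazzilli \cite{AlMa}, who use divided differences along lines to extend functions from a singular hypersurface in a bounded domain. Theorem \ref{thm:main} identifies the restriction space in every codimension, with no flatness or smoothness assumption. Quotients by arbitrary polynomial modules in related norms also occur in the recent proofs of the Arveson--Douglas conjecture \cite{BD,DFT}. Those results concern commutators, and we do not use them.

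\section{Proofs of Main Results}

The main new step is Proposition \ref{prop:finite}, which finds a bounded number of points that control a holomorphic function on $V$ up to a small error. It comes from an algebraic statement over a valuation ring. Proposition \ref{prop:glue} then serves both to remove the error and to pass from balls to $\C^n$.

The class $\VV$ is invariant under invertible affine maps, so we may and do take $\sigma^2=2$. Unless stated otherwise, constants $C$ depend only on $n$, $d$ and the radii that have been fixed.

\subsection{The Fock Space and the Zariski Closure}
Let $\F$ be the space of entire functions with $\|F\|^2=\pi^{-n}\int|F|^2e^{-|z|^2}<\infty$. Its kernel is $e^{z\cdot\bar w}$. Hence $F\mapsto f=e^{-z\cdot z/2}F$ is unitary from $\F$ onto $\HH(\C^n)$, as in \cite{SHS}, and
\begin{equation}\label{eq:point}
|f(z)|e^{-|\Im z|^2}=|F(z)|e^{-|z|^2/2}\le\|F\|.
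\end{equation}
The left side tends to $0$ at infinity, because polynomials are dense in $\F$. By the restriction theorem \cite{Aronszajn}, $\|f\|_{\HH(Y)}$ equals
\[
\|F\|_Y:=\min\{\|G\|:\ G\in\F,\ G=F\text{ on }Y\}.
\]
The operators $(W_aF)(\zeta)=e^{-\bar a\cdot\zeta-|a|^2/2}F(a+\zeta)$ are unitary on $\F$, and $\|F\|_Y=\|W_aF\|_{Y-a}$. For a ball $B$ we also put
\[
[F]_{V,B}=\inf\{\sup\nolimits_B|G|:\ G\in\OO(B),\ G=F\text{ on }V\cap B\}.
\]
We write $tB$ for the concentric ball with $t$ times the radius. By Cartan's Theorem B, a holomorphic function on $V$, or on $V\cap B$, extends holomorphically to $\C^n$, or to $B$.

\begin{lemma}\label{lem:zariski}
An entire function that vanishes on a semialgebraic set $X$ vanishes on its Zariski closure $V$. Consequently, restriction is unitary from $\HH(V)$ onto $\HH(X)$.
\end{lemma}

\begin{proof}
Let $V'$ be an irreducible component of $V$, of complex dimension $s$. The semialgebraic set $X\cap V'$ is Zariski dense in $V'$, so it has real dimension $s$, while its part in the singular locus of $V'$ has smaller dimension \cite[Section 2.8]{BCR}. It therefore contains a real analytic manifold of dimension $s$ inside the regular part of $V'$. This manifold lies in $\R^n$, so it is totally real. It is thus a set of uniqueness for the regular part, which is connected and dense in $V'$.
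\end{proof}

We shall use twice the following consequence of Hermite's integral formula, applied in each variable in turn.

\smallskip
(H) \emph{Let $\Phi$ be holomorphic near the closed polydisc with centre $w$ and radius $r$. For each $i$, let $Q_i(z_i)$ be monic of degree at most $l$, with all roots within $3r/4$ of $w_i$. Then on the polydisc $\Phi$ is congruent, modulo the $Q_i$, to a polynomial of degree less than $l$ in each variable whose coefficients are at most $C(w,r,l)\max|\Phi|$.}

\subsection{Finite Subsets of Cones over a Valuation Ring}
Fix a non-principal ultrafilter on $\N$. The words ``almost all'' and ``limit'' will refer to it. Let $\LL$ be the ultrapower of $\C$, an algebraically closed field, and let $R\subset\LL$ consist of the classes of bounded sequences. Then $R$ is a valuation ring with fraction field $\LL$. It contains $\C$, and the limit $R\to\C$ is its residue map. Ultrapowers were used to obtain uniform bounds for polynomial ideals in \cite{DS}.

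Let $P=R[y_1,\dots,y_s]$. Call an ideal $\ia\subset P$ \emph{open} if $P/\ia$ is a finitely generated torsion $R$-module. Equivalently, $\ia$ contains an ideal
\[
(q_1(y_1),\dots,q_s(y_s),t),\qquad q_i\text{ monic},\quad 0\ne t\in R .
\]
Openness is unaffected by complex linear changes of variables. A matrix over $P$ is \emph{homogeneous} if it defines a graded map between free modules with suitably shifted gradings.

The next lemma is of Artin--Rees type, although $P$ is not Noetherian. Its proof adapts Hermann's elimination method \cite{Hermann}, which Aschenbrenner \cite{Asch} used over valuation rings to bound degrees.

\begin{lemma}\label{lem:AR}
Let $\varphi:P^a\to P^b$ be homogeneous. For each open ideal $\ia$ there is an open ideal $\ib$ such that
\[
\varphi^{-1}(\ib P^b)\subset\ker\varphi+\ia P^a .
\]
\end{lemma}

\begin{proof}
We use induction on $s$, and may assume that $\varphi$ has rank $r\ge1$. Among all coefficients of all $r\times r$ minors there is one, $\gamma\neq0$, that divides the others. Suppose that it occurs in the upper left minor, and write that minor as $\gamma\Delta$. Multiply the first $r$ rows of $\varphi$ by the adjugate of the upper left block. By Cramer's rule the result is $\gamma\psi$, where
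\[
\psi=(\Delta I_r\mid\beta)
\]
is a homogeneous matrix over $P$ with $\ker\psi=\ker\varphi$. If the ideal $(q_1,\dots,q_s,t)$ works for $\psi$, then $(q_1,\dots,q_s,\gamma t)$ works for $\varphi$, because $P/(q_1,\dots,q_s)$ is free over $R$. So it suffices to treat $\psi$.

The form $\Delta$ has non-zero limit. If it has degree $0$, it is a unit and $\ib=\ia$ works. This covers $s=0$. Otherwise, after a complex linear change of variables and multiplication by a unit, $\Delta$ is monic in $y_s$. Then $Q=P/(\Delta)$ is graded free of finite rank over $P'=R[y_1,\dots,y_{s-1}]$, and $\beta$ induces a homogeneous matrix $\tilde\beta:Q^{a-r}\to Q^r$ over $P'$.

Choose $(q_1,\dots,q_s,t)\subset\ia$ in these variables. Put
\[
\ia'=(q_1,\dots,q_{s-1},t)\subset P',\qquad \ia_1=\ia'P+(\Delta q_s).
\]
A monic polynomial is not a zero divisor in $(P'/\ia')[y_s]$. Hence, for $g\in P$,
\begin{equation}\label{eq:cancel}
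\Delta g\in\ia_1\quad\Longrightarrow\quad g\in\ia'P+(q_s)\subset\ia .
\end{equation}
Let $\ib'\subset\ia'$ be an open ideal given by the induction hypothesis for $\tilde\beta$ and $\ia'$. The ideal $\ib=\ib'P+(\Delta q_s)$ is open and lies in $\ia_1$.

Suppose that $\psi g=\Delta g'+\beta g''\in\ib P^r$, where $g=(g',g'')$. Reduce modulo $\Delta$ and use the choice of $\ib'$. This gives $u''$ with $g''-u''\in\ia'P^{a-r}$ and $\beta u''=-\Delta u'$ for some $u'\in P^r$. Then $u=(u',u'')\in\ker\psi$, and
\[
\Delta(g'-u')=\psi g-\beta(g''-u'')\in\ia_1P^r .
\]
By (\ref{eq:cancel}), $g-u\in\ia P^a$.
\end{proof}

For $Y\subset\LL^s$, let $I_Y$ be the ideal of elements of $P$ that vanish on $Y$.

\begin{lemma}\label{lem:cone}
Let $\Gamma\subset\LL^s$ be an algebraic cone and $\ia\subset P$ an open ideal. There is a finite set $Y\subset\Gamma\cap R^s$ with $I_Y\subset I_\Gamma+\ia$.
\end{lemma}

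\begin{proof}
Suppose first that $\Gamma$ is irreducible, of dimension $l$, and put $A=P/I_\Gamma$. Each graded piece of the domain $A$ is finitely generated and torsion free over $R$, hence free. Thus $A\otimes_R\C$ and $A\otimes_R\LL$ have the same Hilbert function, and both have dimension $l$. By Noether normalization, after a complex linear change of variables, $A\otimes_R\C$ is finite over $\C[y_1,\dots,y_l]$. Nakayama's lemma in each degree shows that $A$ is finite over $P'=R[y_1,\dots,y_l]$. The map $P'\to A$ is injective because $\dim\Gamma=l$.

Let $e_1,\dots,e_a$ be homogeneous generators of $A$ over $P'$, and let $\Tr$ be the trace between the fraction fields. Since $P'$ is integrally closed, $\varphi=(\Tr(e_ie_j))$ is a homogeneous matrix over $P'$. For $f=\sum g_je_j$ we have $(\varphi g)_i=\Tr(e_if)$. The trace form is non-degenerate in characteristic zero, so $\varphi g=0$ implies $f=0$. Lemma \ref{lem:AR}, applied to the open ideal $\ia\cap P'$, therefore gives $\ib=(q_1,\dots,q_l,t)\subset P'$ such that
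\begin{equation}\label{eq:trace}
\Tr(e_if)\in\ib\ \text{ for all }i\quad\Longrightarrow\quad f\in\ia A .
\end{equation}

The roots of each $q_i$ lie in $R$. Moving them by multiples of $t$ does not change $\ib$, so we may assume that they are simple. Let $G\subset R^l$ be the grid of common zeros of the $q_i$. Division by the $q_i$ shows that an element of $P'$ vanishing on $G$ lies in $\ib$. Let $Y$ be the set of points of $\Gamma$ above $G$. Since $A$ is finite over $P'$, the set $Y$ is finite and lies in $R^s$.

Let $f\in A$ vanish on $Y$, and let $\mm\subset\LL[y_1,\dots,y_l]$ be the ideal of a point of $G$. By the Nullstellensatz, $e_if$ lies in the radical of $\mm(A\otimes_R\LL)$. The non-leading coefficients of its minimal polynomial then lie in $\mm$ \cite[5.14 and 5.15]{AM}, and hence so does its trace. Thus $\Tr(e_if)$ vanishes on $G$, and (\ref{eq:trace}) gives $f\in\ia A$.

Now let $\Gamma$ have irreducible components $\Gamma_i$, which are again cones. By Nagata's theorem \cite{Nagata}, a finitely generated torsion free algebra over a valuation ring is finitely presented. So $I_{\Gamma_i}$ has finitely many homogeneous generators $p_{ij}$. Apply Lemma \ref{lem:AR} to $\ia$ and to the map
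\[
(f,(g_{ij}))\mapsto\Big(f-\sum_jg_{ij}p_{ij}\Big)_i .
\]
The first coordinate of any element of the kernel lies in $I_\Gamma$. We obtain an open ideal $\ib$ with $\bigcap_i(I_{\Gamma_i}+\ib)\subset I_\Gamma+\ia$. Take for $Y$ the union of the finite sets that the irreducible case provides for $\Gamma_i$ and $\ib$.
\end{proof}

\begin{proposition}\label{prop:finite}
For $0<\eta<1$ there is $k=k(n,d,\eta)$ with the following property. For each $V\in\VV$ and each ball $B$ there is $Z\subset V\cap B$ with $\#Z\le k$ such that
\begin{equation}\label{eq:finite}
[F]_{V,\frac12B}\le\eta\,[F]_{V,B}+2\sup_B|G|
\end{equation}
whenever $F,G\in\OO(B)$ agree on $Z$.
\end{proposition}

\begin{proof}
We may take $B=B(0,1)$. It suffices to find $Z$ such that $[F]_{V,\frac12B}\le\eta$ whenever $|F|\le1$ on $B$ and $F=0$ on $Z$. Indeed, (\ref{eq:finite}) follows on applying this to multiples of $F_1-G$, where $F_1$ is any bounded extension of $F|_{V\cap B}$.

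Suppose that for each $j$ there is $V_j\in\VV$ for which no set of at most $j$ points works. Since the degrees are bounded, the classes of sequences $(z_j)$ with $z_j\in V_j$ form an algebraic set $V_*\subset\LL^n$. Let $I_0\subset\C[z]$ be the ideal of limits of the elements of $R[z]$ that vanish on $V_*$. Each element of $I_0$ is the limit of polynomials $p_j$ of bounded degree, with $p_j=0$ on $V_j$ for almost all $j$.

\emph{Reduction to finitely many jets.} Let
\[
\mathcal K=\{F\in\OO(B):\ |F|\le1,\ \ \sup\nolimits_{\frac12B}|F-p|\ge\eta\ \text{ for all }p\in I_0\}.
\]
This set is compact for locally uniform convergence. For $w\in B$ and $\nu\in\N$, consider the closed condition
\begin{equation}\label{eq:jet}
F\in I_0\OO_w+\mm_w^{\nu},
\end{equation}
where $\mm_w$ is the maximal ideal of the ring $\OO_w$ of germs at $w$. A function that satisfies all these conditions lies in $I_0\OO(B)$, by Krull's intersection theorem and Theorem B. It is then uniformly approximable on $\frac12B$ by elements of $I_0$, so it is not in $\mathcal K$. By compactness, there is a finite list of pairs $(w,\nu)$ such that no $F\in\mathcal K$ satisfies (\ref{eq:jet}) for the whole list.

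\emph{Choice of the points.} Let $\Gamma\subset\LL^{n+1}$ be the cone over the projective closure of $V_*$, with coordinates $(z_0,z)$. Fix $0\neq t\in R$ with limit $0$. For each pair in the list, apply Lemma \ref{lem:cone} to
\[
\ia=(z_0-1,(z_1-w_1)^\nu,\dots,(z_n-w_n)^\nu,t).
\]
Let $Y$ be the resulting set, and $Y'$ the set of its points with limit $\tilde w=(1,w)$. For $(y_0,y)\in Y'$, the point $y/y_0$ lies in $V_*$ and has limit $w$. Collect these points over the list. They are represented, for almost all $j$, by sets $Z_j\subset V_j\cap B$ of bounded cardinality.

By the choice of $V_j$, for almost all $j$ there is $F_j\in\OO(B)$ with
\[
|F_j|\le1,\qquad F_j=0\text{ on }Z_j,\qquad [F_j]_{V_j,\frac12B}>\eta .
\]
Let $F$ be the locally uniform limit of the $F_j$. If $p_j=0$ on $V_j$, then $\sup_{\frac12B}|F_j-p_j|>\eta$. Hence $F\in\mathcal K$.

\emph{The contradiction.} Fix a pair $(w,\nu)$ in the list, with its sets $Y'\subset Y$. The functions $\Phi_j(z_0,z)=F_j(z/z_0)$ are uniformly bounded near $\tilde w$ and vanish on the representatives of $Y'$. Apply (H) to them, with the representatives of
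\[
Q_i=(z_i-\tilde w_i)^\nu\prod_{y\in Y'}(z_i-y_i),\qquad 0\le i\le n .
\]
The remainders have bounded degrees and coefficients, so they define a polynomial $p\in R[z_0,z]$. It vanishes on $Y'$, and its limit is congruent to $F(z/z_0)$ modulo $\mm_{\tilde w}^\nu$.

For each $y\in Y\setminus Y'$, choose $i$ with $\lim y_i\ne\tilde w_i$, and let $u$ be the product of the factors $z_i-y_i$. Then $up\in I_Y\subset I_\Gamma+\ia$, and the limit of $u$ does not vanish at $\tilde w$. Setting $z_0=1$ and taking limits gives (\ref{eq:jet}). This holds for every pair in the list, contradicting $F\in\mathcal K$.
\end{proof}

\subsection{Gluing Local Extensions}
For a function $F$ on $V\cap B(a,\rho)$, put
\[
N_\rho(a)=\inf\Big\{\sup_{B(a,\rho)}|G(z)|e^{-|z|^2/2}:\ G\in\OO(B(a,\rho)),\ G=F\text{ on }V\cap B(a,\rho)\Big\}.
\]
This is at most $[F]_{V,B(a,\rho)}$, and also at most $[W_aF]_{V-a,B(0,\rho)}$.

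\begin{proposition}\label{prop:glue}
For $0<\rho\le1$ there are $C$ and a lattice $\Lambda_\rho$, a dilate of $(\Z+i\Z)^n$, depending only on $n,d,\rho$, with the following property. Let $V\in\VV$, and let $\Omega$ be a ball or $\C^n$. If
\[
\Sigma=\sum_{a\in\Lambda_\rho,\ \dist(a,\Omega)<\rho}N_\rho(a)^2<\infty,
\]
then there is $G\in\OO(\Omega)$ with $G=F$ on $V\cap\Omega$ and $\int_\Omega|G|^2e^{-|z|^2}\le C\Sigma$.
\end{proposition}

We follow the classical scheme of cohomology with bounds \cite{Ehrenpreis,Palamodov}. To avoid a loss in the estimates, we use resolutions that commute with translations, together with Douady's privileged neighbourhoods.

\smallskip
\emph{A compact family of resolutions.} The ideal of $V\in\VV$ is generated in degrees bounded in terms of $n$ and $d$ \cite[Section 2]{DS}. Its reduced Gr\"obner basis for a graded order then has bounded degree too \cite{Dube}. So only finitely many Hilbert functions occur for the homogenized ideal in $S=\C[z_0,\dots,z_n]$, and we may fix one. Translating $V$ does not change it.

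Let $\mathcal J$ be the set of all homogeneous ideals $J\subset S$ with this Hilbert function. It is closed in a product of Grassmannians, hence compact. The graded Betti numbers of $J\in\mathcal J$ are at most those of the lexicographic ideal in $\mathcal J$ \cite{Bigatti,Hulett}. Thus there is $m$ such that every $J\in\mathcal J$ is $m$-regular. By \cite{EG}, the truncation $J_{\ge m}$ then has a linear minimal resolution, giving an exact complex
\[
0\to E_n\otimes S\to\dots\to E_0\otimes S\to S .
\]
Here $E_0=J_m$, and $E_i\subset E_{i-1}\otimes S_1$ is the space of linear syzygies of the preceding map. Thus $E_i\subset T_i:=S_m\otimes S_1^{\otimes i}$. Put $E_{-1}=T_{-1}=\C$ and $E_{n+1}=0$. Because the resolution is linear, the Hilbert function determines each $\dim E_i$. Being kernels of constant dimension, the $E_i$ depend continuously on $J$.

Now set $z_0=1$. An element of $T_i$ becomes a polynomial $e(w_0,\dots,w_i)$ in $i+1$ vectors of $\C^n$, of degree at most $m$ in $w_0$ and affine in each of the others. The differentials become
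\[
D_i(z):E_i\to E_{i-1},\qquad D_i(z)e=e(w_0,\dots,w_{i-1},z).
\]
The complex of sheaves $E_i\otimes\OO$ on $\C^n$ is exact at every $i\ge0$, since dehomogenization is exact and $\OO_z$ is flat over $\C[z]$. When $J$ comes from $V$, the image of $D_0$ is the sheaf of all holomorphic germs vanishing on $V$ \cite{Serre}.

Translation of all the vector variables by $z$ is an operator $\tau_z=\exp(\sum_jz_jA_j)$ on $T_i$. The $A_j$ commute and lower the total degree. By giving rapidly increasing weights to the homogeneous parts, we fix an inner product on $T_i$ with
\begin{equation}\label{eq:small}
\sum_j\|A_j\|^2\le\tfrac12 .
\end{equation}

\begin{lemma}\label{lem:divide}
For $0<\rho\le1$ there are $r\in(0,\rho)$ and $C$ such that the following holds for all $J\in\mathcal J$ and $0\le i\le n$. If $u:B(0,\rho)\to E_{i-1}$ is holomorphic and locally in the image of $D_i$, then $u=D_ig$ on $B(0,r)$ for a holomorphic $g$ with $\sup|g|\le C\sup|u|$.
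\end{lemma}

\begin{proof}
For a compact set $L$, let $\mathcal A(L)$ be the Banach space of functions continuous on $L$ and holomorphic inside. We use Douady's theorem \cite[\S7]{Douady}: given a finite exact complex $0\to\OO^{b_n}\to\dots\to\OO^{b_0}\to\OO$ near $0$, there are arbitrarily small compact neighbourhoods $L$ of $0$ such that the complex remains exact with $\mathcal A(L)$ in place of $\OO$, and its last map has closed range.

Fix $J^0\in\mathcal J$, with spaces $E^0_i$ and maps $D^0_i$, and choose such an $L\subset B(0,\rho)$. By the open mapping theorem there is $C_0$ such that each $g\in\mathcal A(L)\otimes E_i^0$ admits $v\in\mathcal A(L)\otimes E^0_{i+1}$ with
\[
\|g-D_{i+1}^0v\|\le C_0\|D_i^0g\|,\qquad\|v\|\le C_0\|g\| .
\]
For $J$ near $J^0$, identify $E_i$ with $E_i^0$ by orthogonal projection. Then $D_i\to D_i^0$ in operator norm as $J\to J^0$. In a neighbourhood of $J^0$ we therefore have
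\[
\|g-D_{i+1}v\|\le C_0\|D_ig\|+\tfrac12\|g\| .
\]
By Theorem B, the equation $D_ig=u$ has a solution on $B(0,\rho)$. So the infimum $\lambda$ of the norms of its solutions on $L$ is finite. If $g$ is a solution, so is $g-D_{i+1}v$. Hence $\lambda\le C_0\|u\|+\lambda/2$, that is, $\lambda\le2C_0\|u\|$. Finally, finitely many such neighbourhoods cover $\mathcal J$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:glue}}]
Give the trivial bundle with fibre $E_i$ the metric $|e|_z=|\tau_ze|\,e^{-|z|^2/2}$. For a section $g$, put
\[
(W_ag)(\zeta)=e^{-\bar a\cdot\zeta-|a|^2/2}\,\tau_ag(a+\zeta).
\]
The map $\tau_a$ carries the spaces $E_i$ of $V$ to those of $V-a$. Moreover,
\[
W_aD_i=D_iW_a,\qquad |W_ag(\zeta)|_\zeta=|g(a+\zeta)|_{a+\zeta}.
\]
It follows that $|D_i(z)e|_z\le C|e|_z$, and that Lemma \ref{lem:divide} holds around every centre, with uniform constants, in the norms $\sup|g(z)|_z$.

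The subbundle $\tau_zE_i$ of the flat bundle $T_i$ has second fundamental form $\xi\mapsto\pi^\perp A_j\xi$ in the $j$-th direction, where $\pi^\perp$ projects onto its orthogonal complement. By (\ref{eq:small}), the Nakano curvature form of our metric is therefore, after dividing out the weight,
\[
\sum_j|\xi_j|^2-\Big|\sum_j\pi^\perp A_j\xi_j\Big|^2\ge\frac12\sum_j|\xi_j|^2 .
\]
The $L^2$ existence theorem for Nakano positive bundles \cite[Chapter VIII, \S6]{Demailly} now gives the following. If $u$ is a smooth, square integrable, $\dbar$-closed $(0,q)$-form on $\Omega$ with values in $E_i$, and $q\ge1$, then
\begin{equation}\label{eq:dbar}
u=\dbar v\quad\text{for a smooth $v$ with}\quad\int_\Omega|v|_z^2\le2\int_\Omega|u|_z^2 .
\end{equation}
(The solution of least norm is smooth by ellipticity.)

Put $r_0=\rho$. For $1\le q\le n$, let $r_q$ be the radius that Lemma \ref{lem:divide} assigns to $r_{q-1}/2$. Choose $\Lambda_\rho$ and a smooth partition of unity $\chi_a=\chi(\cdot-a)$, $a\in\Lambda_\rho$, with $\chi_a$ supported in $B(a,r_n/4)$. We consider only tuples $(a_0,\dots,a_q)$ for which these balls have a common point in $\Omega$.

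Let $g_a$ attain the infimum $N_\rho(a)$; it exists by Montel's theorem. We construct, for $1\le q\le n$, holomorphic maps $g_{a_0\dots a_q}:B(a_0,r_q)\to E_{q-1}$ with
\begin{equation}\label{eq:cech}
D_{q-1}g_{a_0\dots a_q}=\sum_{l=0}^q(-1)^lg_{a_0\dots\widehat{a_l}\dots a_q},\qquad
\sup|g_{a_0\dots a_q}|_z\le C\sum_{l=0}^qN_\rho(a_l).
\end{equation}
The alternating sum is defined on $B(a_0,r_{q-1}/2)$. For $q=1$ it vanishes on $V$. For $q\ge2$ it is annihilated by $D_{q-2}$, by the previous step. In both cases it is locally in the image of $D_{q-1}$, and Lemma \ref{lem:divide} gives (\ref{eq:cech}).

On $\Omega$, define $(0,q)$-forms with values in $E_{q-1}$ by
\[
u_q=\sum g_{a_0\dots a_q}\,\chi_{a_0}\,\dbar\chi_{a_1}\wedge\dots\wedge\dbar\chi_{a_q},\qquad0\le q\le n .
\]
The supports have bounded overlap, so $\int_\Omega|u_q|_z^2\le C\Sigma$. Since $\sum\chi_a=1$ and $\sum\dbar\chi_a=0$, (\ref{eq:cech}) gives $\dbar u_q=D_qu_{q+1}$ for $q<n$. Put $v_{n+1}=0$, and use (\ref{eq:dbar}) to solve
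\[
\dbar v_q=u_q-D_qv_{q+1},\qquad q=n,n-1,\dots,1 .
\]
The right side is closed. For $q=n$ this holds by degree, and for $q<n$ its $\dbar$ equals $D_qD_{q+1}v_{q+2}=0$. The same computation shows that $G=u_0-D_0v_1$ is holomorphic, and (\ref{eq:dbar}) gives the required bound. For $z\in V$ the map $D_0(z)$ is zero, so $G(z)=u_0(z)=F(z)$.
\end{proof}

\subsection{The Finiteness Principle and the Norm of the Gaussian RKHS}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:local}}]
Apply Proposition \ref{prop:glue} with $\Omega=B(0,1.1)$ and $\rho=0.1$, and then the mean value inequality. After an affine change of variables, we obtain $C_1=C_1(n,d)\ge1$ such that
\begin{equation}\label{eq:sub}
[F]_{V,B(b,s)}\le C_1\sup_{|a-b|<1.2s}[F]_{V,B(a,s/10)}
\end{equation}
for all $b$, $s$ and all $F$ holomorphic on $B(b,1.5s)$. Take $k$ from Proposition \ref{prop:finite} with $\eta=1/(2C_1)$.

Extend $f$ to some $F\in\OO(B(0,1))$. Let $\mathcal B$ be the family of balls $B$ with $\frac32B\subset B(0,\frac34)$, and put $\lambda=\sup_{B\in\mathcal B}[F]_{V,B}$. This is finite because $F$ is bounded on $B(0,\frac34)$.

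If $B(b,s)\in\mathcal B$ and $|a-b|<1.2s$, then $B(a,s/5)\in\mathcal B$. Apply (\ref{eq:finite}) to this ball, taking for $G$ the interpolant supplied by the hypothesis. It gives $[F]_{V,B(a,s/10)}\le\eta\lambda+2$. By (\ref{eq:sub}), $\lambda\le\lambda/2+2C_1$, so $\lambda\le4C_1$. Since $B(0,\frac12)\in\mathcal B$, the theorem follows.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Lemma \ref{lem:zariski} gives uniqueness and reduces everything to the case $X=V$. Write $f=e^{-z\cdot z/2}F$.

\emph{The upper bounds.} Let $F\in\F$ be the extension of least norm, and let $Z\subset B(c,\sqrt2)$ have at most $k$ points. Apply (H) to $W_cF$, with centre $0$, radius $2$ and $Q_i=\prod_{w\in Z-c}(z_i-w_i)$. The resulting polynomial interpolates $W_cF$ on $Z-c$. Together with the mean value inequality, this gives
\[
\|F\|_Z^2\le C(n,k)\int_{B(c,2\sqrt n+1)}|F|^2e^{-|z|^2}.
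\]
Integrating in $c$, or summing over a lattice, yields the right-hand inequalities in (\ref{eq:main}) and (\ref{eq:frame}) for every fixed $k$.

\emph{The lower bound in} (a). Let $k$ be at least the number in Theorem \ref{thm:local}, and let $f$ be holomorphic on $V$. Let $|c-a|<0.4$, so that $B(a,1)\subset B(c,\sqrt2)$. On each set of at most $k$ points of $(V-a)\cap B(0,1)$, the function $W_aF$ has an interpolant in $\F$ of norm at most $M_kf(c)$. By (\ref{eq:point}), this interpolant is bounded by $e^{1/2}M_kf(c)$ on $B(0,1)$. Theorem \ref{thm:local} gives
\[
N_{1/2}(a)\le[W_aF]_{V-a,B(0,1/2)}\le CM_kf(c).
\]
Square, average over $c\in B(a,0.4)$ and sum over $a\in\Lambda_{1/2}$. We find $\sum_aN_{1/2}(a)^2\le C\int(M_kf)^2$. If the integral is finite, Proposition \ref{prop:glue} with $\Omega=\C^n$ shows that $f\in\HH(V)$ and gives the left-hand inequality in (\ref{eq:main}).

\emph{The lower bound in} (b). Let $0<\eta<1$. For $a\in\Lambda_{1/2}$, let $Z_a-a$ be the set given by Proposition \ref{prop:finite} for $V-a$ and $B(0,1)$. Let $F\in\F$ be the extension of least norm. By (\ref{eq:finite}) and (\ref{eq:point}),
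\[
N_{1/2}(a)\le\eta\sup_{B(0,1)}|W_aF|+2e^{1/2}\|F\|_{Z_a}.
\]
The mean value inequality gives $\sum_a\sup_{B(0,1)}|W_aF|^2\le C\|F\|^2$. By Proposition \ref{prop:glue} and the minimality of $F$,
\[
\|F\|^2\le C\eta^2\|F\|^2+C\sum_a\|F\|_{Z_a}^2,
\]
with $C$ independent of $\eta$. Choose $\eta$ with $C\eta^2\le\frac12$. Finally, take for $k$ the larger of the two numbers used in (a) and (b).
\end{proof}

\subsection{Exponentials of Polynomials}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:exp}}]
Put $\Psi(z)=|\Im z|^2-\Re p(z)$. If $e^p\in\HH(X)$, then by Lemma \ref{lem:zariski} some $f\in\HH(\C^n)$ equals $e^p$ on $V$. On $V$ the left side of (\ref{eq:point}) is $e^{-\Psi}$, and it tends to $0$ at infinity. This is (\ref{eq:proper}).

For the converse, let $f=qe^p$. Then $W_aF(\zeta)=q(a+\zeta)e^{s(\zeta)}$, where
\[
s(\zeta)=p(a+\zeta)+\tfrac12(a+\zeta)\cdot(a+\zeta)-\bar a\cdot\zeta-\tfrac12|a|^2 .
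\]
Note that $\Re s(\zeta)=-\Psi(a+\zeta)+|\zeta|^2/2$. Let $\zeta_1,\dots,\zeta_l$ be points of $(V-a)\cap B(0,\sqrt2)$, with $l\le k$, and put $s_j=s(\zeta_j)$. By Newton's interpolation formula, the polynomial
\[
q(a+\zeta)\sum_{j=1}^l\exp[s_1,\dots,s_j]\prod_{i<j}(s(\zeta)-s_i)
\]
agrees with $W_aF$ at these points. Here $\exp[s_1,\dots,s_j]$ is a divided difference, with repeated nodes allowed. The Hermite--Genocchi formula bounds its modulus by $\max_ie^{\Re s_i}$. The other factors are polynomials in $\zeta$ of bounded degree, whose coefficients grow polynomially in $|a|$. Hence, with $C$ and $L$ depending also on $p$ and $q$,
\begin{equation}\label{eq:exp}
M_kf(a)\le C(1+|a|)^L\sup_{z\in V\cap B(a,\sqrt2)}e^{-\Psi(z)} .
\end{equation}

If $V$ is finite, there is nothing to prove. Otherwise $r\mapsto\inf\{\Psi(z):z\in V,\ |z|\ge r\}$ is semialgebraic by the Tarski--Seidenberg theorem. Under (\ref{eq:proper}) it tends to $+\infty$, so it eventually exceeds $r^\theta$ for some $\theta>0$. By (\ref{eq:exp}), $M_kf\in L^2(\C^n)$, and Theorem \ref{thm:main} applies.

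Condition (\ref{eq:mu}) is the case $p(z)=-\mu(z-c)\cdot(z-c)/\sigma^2$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor:norm}}]
After a real translation, $c=0$. Then $F=1$ and $\Psi(z)=|z|^2/2$. Put $\delta=\dist(0,V)=\sqrt2\varrho$. The lower bound is (\ref{eq:point}), applied to the extension of least norm at a point of $V$ nearest to $0$.

In the preceding proof we now have $s(\zeta)-s_i=-\bar a\cdot(\zeta-\zeta_i)$. So (\ref{eq:exp}) holds with $L=k-1$ and $C=C(n,d)$. By (\ref{eq:main}),
\[
\|\phi_{0,0}\|^2_{\HH(X)}\le C\int_{\C^n}(1+|a|)^{2k-2}e^{-\max(\delta,\,|a|-\sqrt2)^2}\,da\le C(1+\delta)^{2k+2n}e^{-\delta^2}. \qedhere
\]
\end{proof}

\end{document}
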